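# An eigenvector proof of the convergence theorem for the single-step HSS method

Claude

*Autonomous unpublished manuscript*

**Abstract.** For linear systems whose coefficient matrix has a positive definite Hermitian part, Li and Wu bounded the spectral radius of the single-step HSS (SHSS) iteration matrix and found the positive parameters for which their bound is less than one. This note proves their theorem in full by multiplying the eigenvalue equation by the conjugate transpose of the eigenvector. One scalar identity then replaces all the matrix norm computations. When the skew-Hermitian part is nonzero, the parameter minimizing the bound is also recovered without differentiation.

*Keywords:* Non-Hermitian matrix; Single-step HSS method; Rayleigh quotient; Convergence

## 1. Introduction

Consider the linear system

$$Ax=b,\qquad A\in\mathbb C^{n\times n}, \tag{1.1}$$

and write $A=H+S$, where $H=\frac12(A+A^*)$ is Hermitian and $S=\frac12(A-A^*)$ is skew-Hermitian. Throughout, $H$ is assumed positive definite. Then $\operatorname{Re}v^*Av>0$ for $v\ne0$, so (1.1) has exactly one solution.

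The HSS method of Bai, Golub and Ng [1] solves (1.1) by alternating between systems with the matrices $\alpha I+H$ and $\alpha I+S$. Li and Wu [2] proposed keeping only the first of these two steps.

**The SHSS method.** Choose $\alpha>0$ and $x^{(0)}\in\mathbb C^n$, and solve successively

$$(\alpha I+H)x^{(k+1)}=(\alpha I-S)x^{(k)}+b,\qquad k=0,1,\ldots. \tag{1.2}$$

Their main result [2, Theorem 2.1] bounds the spectral radius of the iteration matrix in terms of $\alpha$, the least eigenvalue of $H$ and the greatest singular value of $S$. The proof, which is already short, passes from the spectral radius to the spectral norm, splits the norm of a product, and evaluates the norm of each factor from its spectrum. The same pattern is used for HSS in [1] and for the HSS(0) method of Greif and He [3]. A related single-step method was studied by Wang, Xiao and Zheng [4].

The proof below reads the bound directly from one eigenpair. The device is classical. It goes back to the eigenvalue bounds of Bendixson [5] and Hirsch [6], it underlies field-of-values inclusions for matrix pencils (see [7]), and it has been used to study HSS preconditioners for saddle point problems [8]. What is offered here is its application to the theorem of Li and Wu, and no result of [1–8] is assumed. I know of no earlier proof of that theorem in this form, although I have not seen the proofs in [4].

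## 2. Convergence analysis

Each step of (1.2) multiplies the error by

$$T_\alpha=(\alpha I+H)^{-1}(\alpha I-S).$$

As for any stationary iteration, the method therefore converges from every starting vector exactly when the spectral radius satisfies $\rho(T_\alpha)<1$ [9].

Let $\lambda_{\min}>0$ be the least eigenvalue of $H$ and $\sigma_{\max}$ the greatest singular value of $S$. In their usual variational form [10],

$$\lambda_{\min}=\min_{\|v\|_2=1}v^*Hv,\qquad \sigma_{\max}=\max_{\|v\|_2=1}\|Sv\|_2. \tag{2.1}$$

**Theorem 2.1** (Li and Wu [2]). *Suppose that $H$ is positive definite and $\alpha>0$. Then*

$$\rho(T_\alpha)\le\delta_\alpha:=\frac{\sqrt{\alpha^2+\sigma_{\max}^2}}{\alpha+\lambda_{\min}}. \tag{2.2}$$

*In addition:*

(i) *When $\lambda_{\min}\ge\sigma_{\max}$, one has $\delta_\alpha<1$, and hence convergence of (1.2), for every $\alpha>0$.*

(ii) *When $\lambda_{\min}<\sigma_{\max}$, one has $\delta_\alpha<1$ if and only if*

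$$\alpha>\frac{\sigma_{\max}^2-\lambda_{\min}^2}{2\lambda_{\min}}, \tag{2.3}$$

*and (1.2) converges for every such $\alpha$.*

**Proof.** Let $T_\alpha v=\mu v$ with $\|v\|_2=1$. Multiplying $(\alpha I-S)v=\mu(\alpha I+H)v$ by $v^*$ gives

$$\mu=\frac{\alpha-v^*Sv}{\alpha+v^*Hv}. \tag{2.4}$$

The denominator is at least $\alpha+\lambda_{\min}$. In the numerator, $v^*Sv$ is purely imaginary because $S^*=-S$, and $|v^*Sv|\le\|Sv\|_2\le\sigma_{\max}$. Hence $|\mu|\le\delta_\alpha$, which proves (2.2).

On squaring, $\delta_\alpha<1$ becomes $\sigma_{\max}^2-\lambda_{\min}^2<2\alpha\lambda_{\min}$. This is automatic in case (i) and is (2.3) in case (ii). □

The parameter minimizing $\delta_\alpha$ is found in [2] from the sign of a derivative. It can also be read from a sum of two squares.

**Corollary 2.1** (Li and Wu [2]). *Suppose that $H$ is positive definite and $S\ne0$. Then $\delta_\alpha$ has a unique minimizer $\alpha^*$ on $(0,\infty)$, and*

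$$\alpha^*=\frac{\sigma_{\max}^2}{\lambda_{\min}},\qquad \delta_{\alpha^*}=\frac{\sigma_{\max}}{\sqrt{\lambda_{\min}^2+\sigma_{\max}^2}}.$$

**Proof.** Write $\lambda=\lambda_{\min}$ and $\sigma=\sigma_{\max}$. Dividing the two-square identity

$$(\alpha^2+\sigma^2)(\lambda^2+\sigma^2)=\sigma^2(\alpha+\lambda)^2+(\alpha\lambda-\sigma^2)^2$$

by $(\alpha+\lambda)^2(\lambda^2+\sigma^2)$ gives $\delta_\alpha^2\ge\sigma^2/(\lambda^2+\sigma^2)$, with equality exactly when $\alpha\lambda=\sigma^2$. □

The following remarks compare the two proofs of Theorem 2.1 and record what else (2.4) shows. None is needed above.

- The proof in [2] uses four matrix facts: that the spectral norm dominates the spectral radius, that it is submultiplicative, the value of $\|(\alpha I+H)^{-1}\|_2$, and the value of $\|\alpha I-S\|_2$. The last two are obtained from the spectra of these normal matrices. The present proof omits all four steps. Beyond (2.1) and the Cauchy–Schwarz inequality, it needs only the modulus of a complex number.

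- The argument in [2] passes through the inequality $\|T_\alpha\|_2\le\delta_\alpha$. This intermediate estimate is not part of the theorem, and the present proof bypasses it. As a result, (2.4) can establish convergence even when $\|T_\alpha\|_2>1$. Suppose that
$$|v^*Sv|\le v^*Hv\qquad\text{for all }v\in\mathbb C^n, \tag{2.5}$$
which is implied by the hypothesis of (i). For a unit eigenvector $v$ and $h=v^*Hv>0$, (2.4) gives $|\mu|^2\le(\alpha^2+h^2)/(\alpha+h)^2<1$. So under (2.5) the method converges for every $\alpha>0$.

- Equality holds in (2.2) if and only if at least one of the numbers $\lambda_{\min}\pm i\sigma_{\max}$ is an eigenvalue of $A$. Indeed, $|\mu|=\delta_\alpha$ in (2.4) forces $v^*Hv=\lambda_{\min}$ and $|v^*Sv|=\|Sv\|_2=\sigma_{\max}$. The first relation gives $Hv=\lambda_{\min}v$, since $H-\lambda_{\min}I$ is positive semidefinite. The second gives $Sv=\pm i\sigma_{\max}v$, by the equality case of Cauchy–Schwarz. Conversely, let $Av=(\lambda_{\min}\pm i\sigma_{\max})v$ with $\|v\|_2=1$. Then $v^*Hv=\operatorname{Re}v^*Av=\lambda_{\min}$, so $Hv=\lambda_{\min}v$ and $Sv=\pm i\sigma_{\max}v$. Thus $v$ is an eigenvector of $T_\alpha$ whose eigenvalue has modulus $\delta_\alpha$.

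## 3. An example

The difference between the two arguments is visible in a case that can be computed by hand.

**Example 1.** Let

$$A=\begin{pmatrix}1&10\\-10&100\end{pmatrix},\qquad H=\begin{pmatrix}1&0\\0&100\end{pmatrix},\qquad S=\begin{pmatrix}0&10\\-10&0\end{pmatrix}.$$

Here $\lambda_{\min}=1$ and $\sigma_{\max}=10$, so (2.3) reads $\alpha>99/2$. However,

$$|v^*Sv|\le20|v_1||v_2|\le|v_1|^2+100|v_2|^2=v^*Hv,$$

so (2.5) holds and the method converges for every $\alpha>0$. At $\alpha=1$, for instance,

$$T_1=\begin{pmatrix}1/2&-5\\10/101&1/101\end{pmatrix}$$

has trace $103/202$ and determinant $1/2$. Its eigenvalues form a nonreal conjugate pair, so $\rho(T_1)=1/\sqrt2$. Since $\|T_1\|_2\ge5$, no estimate of this norm could prove convergence here.
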